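# Exponential Histograms Are Asymptotically Optimal Order-Independent Quantile Sketches for I.I.D. Data with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential histogram with bin ratio $\rho=(1+\epsilon)/(1-\epsilon)$ estimates sample quantiles to relative error $\epsilon$, and its answers do not depend on the order of the data. We determine, with its leading constant, the least expected memory of any order-independent one-pass method. The method may be randomized and may know both $n$ and the law under which its memory is measured. It need only estimate one fixed interior quantile, with failure probability at most $\eta$ on i.i.d. samples from every law. For fixed $\epsilon$, the optimum is $(1-\eta+o(1))\frac14\log_\rho n\,\log_2 n$ bits on $\mathrm{Exp}(\lambda)$ data, and $1/\beta$ times this on $\mathrm{Pareto}(\nu,\beta)$ data. We find the optimum whenever the logarithm of the data has density tails of the form $\exp(-(\kappa+o(1))|y|^\theta)$. An exponential histogram with compressed counters attains it, after its bins are widened and randomly shifted if $\eta>0$. The lower bounds do not cover sketches whose answers depend on the order of the data.

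## 1 Introduction

Monitoring systems take measurements on many machines and keep only summaries, which are combined in whatever order the network delivers them. The resulting quantiles should be accurate. Ideally they should also be the same however the data were routed.

Exponential histograms (Masson et al. 2019) have both properties. Fix $0<\epsilon<1$, put $\rho=(1+\epsilon)/(1-\epsilon)$, and count how many of the positive inputs $X_1,\dots,X_n$ lie in each bin $(\rho^{k-1},\rho^k]$. The counts locate the bin of the sample $q$-quantile $X_{(r)}$, where $r=\lfloor1+(n-1)q\rfloor$. Multiplying the left edge of that bin by $1+\epsilon$ gives an estimate with

$$|\hat X-X_{(r)}|\le\epsilon X_{(r)}.\tag{1}$$

Histograms merge by addition, so routing has no effect on $\hat X$.

Labo (2024) showed that the histogram spans about $\log_\rho n$ bins on exponential data and about $\beta^{-1}\log_\rho n$ bins on Pareto data. This leaves open whether another structure could do the same job with less memory. One might expect so. On smooth data, (1) needs only rough counts in the well-filled bins, and the tail bins seem useless for finding the median. We prove that an order-independent method can exploit neither observation.

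### 1.1 Order-Independent Sketches

A *sketch* for $n$ inputs has a random seed $\omega$, independent of the data, and states $S_0,\dots,S_n$ that are finite binary strings. The state $S_t$ is a function of $(\omega,t,S_{t-1},X_t)$, and the estimate is a function of $(\omega,S_n)$. Seeds lie in a Polish space and all functions are Borel. The seed, the clock and all computation are free.

A sketch is **order-independent** if, for each seed, its estimate is a symmetric function of the inputs. This class contains all linear sketches and all *exactly mergeable* sketches, in which merging the states of two data sets gives precisely the state of their union. Mergeability in the sense of Agarwal et al. (2013) is weaker, because it lets the answer depend on the merge order.

A sketch is **$(q,\epsilon,\eta)$-accurate** if, for every law $G$ on $(0,\infty)$, it satisfies (1) with probability at least $1-\eta$ on $n$ i.i.d. inputs from $G$. Its memory under a law $F$ is

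$$\mathrm{Mem}(F)=\max_{t\le n}\mathbb E|S_t|,\qquad X_i\overset{\text{iid}}\sim F,$$

where $|S_t|$ is the length in bits. Let $\mathrm{Mem}^*_n(F)$ be the infimum over all order-independent, $(q,\epsilon,\eta)$-accurate sketches. A competitor may thus be designed for $F$, $n$ and $q$, provided it stays accurate when the law turns out to be different.

We write $A+C$ for the union of multisets.

**Fact 1.1.** *Without changing its estimates or lengthening its states, we may assume that the state $S(A)$ of an order-independent sketch depends only on the seed and on the multiset $A$ read so far. Then, for sizes at most $n$,*

$$|A|=|A'|,\quad S(A)=S(A')\quad\Longrightarrow\quad S(A+C)=S(A'+C).\tag{2}$$

*Proof.* Fix the seed and $t$. Call two strings equivalent if, used as the state at time $t$, they give the same estimate for every continuation. Updates respect this equivalence, and two orderings of one prefix give equivalent states. Replace each state by the shortest string in its class, breaking ties lexicographically. Equivalence of two given strings is a co-analytic condition on the seed, so the new sketch is Borel off a null set of seeds. Finally, (2) follows by inserting $C$ last. ∎

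This is the Myhill–Nerode construction. Feldman et al. (2010) use the same idea to relate symmetric streaming to distributed computation.

### 1.2 Heavy and Light Tails

We write $\log$ for the natural logarithm, $\lg=\log_2$ and $\lg^+=\max(\lg,0)$. A law $F$ has **regular tails** if, outside a bounded interval, $\log X$ has a density $g$ with

$$\frac{-\log g(y)}{|y|^\theta}\longrightarrow\kappa_\pm\qquad(y\to\pm\infty).$$

Here $\theta>0$, and $\kappa_-,\kappa_+\in(0,\infty]$ are not both infinite. A tail on which $g$ vanishes has $\kappa=\infty$. The exponential, Pareto, gamma, Weibull, half-Cauchy and lognormal laws all qualify. The extremes of the $\log X_i$ are $\pm(\kappa_\pm^{-1/\theta}+o(1))(\log n)^{1/\theta}$ in probability, so the histogram spans asymptotically

$$m_n=\bigl(\kappa_-^{-1/\theta}+\kappa_+^{-1/\theta}\bigr)\frac{(\log n)^{1/\theta}}{\log\rho}$$

bins.

### 1.3 Contributions

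Masson et al. (2019) and Labo (2024) analyze the size of the exponential histogram itself. Most optimality results for quantile sketches concern error in *rank* (Karnin et al. 2016; Cormode et al. 2021; Gupta et al. 2024; Domes and Veselý 2026), which is a different guarantee from (1). Wang (2024) proves tight bounds for deterministic approximate counting, with worst-case memory. For distinct counting, Pettie and Wang (2021) study the best leading constant of mergeable sketches. We know of no earlier sharp bound for (1) under a given continuous law.

Our main result, Theorem 2.1, shows that under regular tails the optimal memory is a fixed fraction of $m_n\lg n$. The histogram's size therefore governs the cost of every order-independent sketch.

Two earlier ideas enter the proof. Ganguly (2008) and Li et al. (2014) extract a lattice from the collisions of a streaming algorithm. Their reductions use deletions and very long streams, and Kallaugher and Price (2020) show that such reductions can fail for short streams. We have only $n$ i.i.d. insertions. Moreover, a continuous sample has no repeated values on which a lattice could act. To create repeats we adapt a principle from random walks on groups: small entropy forces approximate invariance under translation (Kaimanovich and Vershik 1983; Erschler and Karlsson 2010; Benjamini et al. 2015). As in Bar-Yossef et al. (2004), we convert information into Hellinger distance.

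Section 2 states the results. Section 3 shows that a small sketch cannot notice many planted copies of a value. Section 4 shows that an accurate sketch must nevertheless count most of those copies exactly. Section 5 concludes, and the appendices hold the longer proofs.

## 2 Memory

Throughout, $0<q<1$ and $0\le\eta<1$ are fixed and $n\to\infty$.

**Theorem 2.1.** *Let $F$ have regular tails. Let $\epsilon$ be fixed, or let $\epsilon\to0$ with $\log(1/\epsilon)=o(\log n)$. Then*

$$\mathrm{Mem}^*_n(F)=(1-\eta+o(1))\,\frac{\theta}{2\theta+2}\,m_n\lg n.$$

*The histogram of Proposition 2.2 attains this value.*

*Proof.* Appendix A derives this from the next two results. ∎

**Proposition 2.2.** *Put $h=(\log\rho)/(1-\eta)$, draw $U$ uniformly from $[0,h)$, and use the bins $(e^{U+(k-1)h},e^{U+kh}]$. Estimate $X_{(r)}$ by $1+\epsilon$ times the left edge of its bin. This sketch is exactly mergeable. For each data set and each quantile, it satisfies (1) with probability at least $1-\eta$. If $\eta=0$, it never fails, whatever the value of $U$.*

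*Given $U$, let $Y$ be the bin index of $X\sim F$, let $p_k=\Pr(Y=k)$, and let $\mathcal K$ be a finite set of indices. There is an encoding of the counts, depending on $F$, such that*

$$\mathbb E\max_{t\le n}|S_t|\le\frac12\sum_{k\in\mathcal K}\lg^+(np_k)+O\Bigl(|\mathcal K|\log\log n+\log n+n\,\mathbb E\bigl[\log(2+|Y|);\,Y\notin\mathcal K\bigr]\Bigr).$$

*Proof.* The logarithmic distance from $X_{(r)}$ to the left edge of its bin is uniform on $(0,h]$. Inequality (1) holds when this distance is at most $\log\rho=(1-\eta)h$.

Let $B_{t,k}$ be the count in bin $k$ at time $t$. Store $t$, then $B_{t,k}-\lfloor tp_k\rfloor$ for each $k\in\mathcal K$, then the sorted bin indices of the remaining inputs. An integer $j$ has a self-delimiting code of length $\lg(1+|j|)+O(\log\log(4+|j|))$ (Elias 1975). Doob's inequality gives $\mathbb E\max_t|B_{t,k}-tp_k|\le2\sqrt{np_k}$, and Jensen's inequality gives the bound. ∎

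The matching lower bound needs no assumption on tails.

**Theorem 2.3.** *Fix an integer $\ell\ge1$. For each $n$, let $\epsilon$ and $F$ be arbitrary. Let $J_0,\dots,J_d$ be nonempty intervals in $(0,\infty)$, with $1\le d\le n^{o(1)}$, such that $x'>\rho x$ whenever $x\in J_{k-1}$ and $x'\in J_k$. Let $p_k$ be the $F$-probability of $J_k$, and put*

$$w_k=\tfrac12\lg^+(np_k),\qquad \bar w_k=\min\Bigl(\max_{j<k}w_j,\ \max_{j\ge k}w_j\Bigr).$$

*Divide $\{1,\dots,d\}$ into windows $W$ of $\ell$ consecutive integers, leaving fewer than $\ell$ over. Then*

$$\mathrm{Mem}^*_n(F)\ge\sum_{k=0}^dw_k-(\ell+1)\eta\sum_W\max_{k\in W}\bar w_k-O(\log n)-o(d\log n).$$

*Proof.* See Sections 3 and 4. ∎

### 2.1 The Exponential Setting

Here $g(y)=\lambda e^y\exp(-\lambda e^y)$, so $\theta=1$, $\kappa_-=1$ and $\kappa_+=\infty$.

**Corollary 2.4.** *For $\epsilon$ as in Theorem 2.1,*
$$\mathrm{Mem}^*_n(\mathrm{Exp}(\lambda))\sim\frac{1-\eta}{4}\,\log_\rho n\,\lg n.$$

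Almost all of this memory describes values far below the median, even when the median is the only quantile requested.

### 2.2 The Pareto Setting

Here $g(y)=\beta\nu^\beta e^{-\beta y}$ for $y>\log\nu$, so $\theta=1$, $\kappa_-=\infty$ and $\kappa_+=\beta$.

**Corollary 2.5.** *For $\epsilon$ as in Theorem 2.1,*
$$\mathrm{Mem}^*_n(\mathrm{Pareto}(\nu,\beta))\sim\frac{1-\eta}{4\beta}\,\log_\rho n\,\lg n.$$

In both settings, a plain array of $\lg n$-bit counters is asymptotically four times the optimum for $\eta=0$.

**Remark 2.6.** One encoding attains both corollaries without knowing the family or its parameters. Begin the state with a header that names a family, rational parameters and an interval $\mathcal K$. Choose the header that minimizes the total length, breaking ties lexicographically. Parameters within $1/n$ of the true ones cost $O(\log n)$ bits. They change each $tp_k$ by $O(1)$, because both distribution functions are locally Lipschitz in their parameters, uniformly in $x$.

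### 2.3 Irregular Tails

For the standard bins $(\rho^{k-1},\rho^k]$, with probabilities $p_k$, put $\Phi_n=\frac12\sum_k\lg^+(np_k)$.

**Theorem 2.7.** *Fix $\epsilon$, and let $\mathbb EX^\alpha+\mathbb EX^{-\alpha}<\infty$ for some $\alpha>0$, where $X\sim F$. Then, with $C=C(\alpha,\epsilon)$,*

$$\tfrac12\Phi_n-(C\eta+o(1))\log^2n\le\mathrm{Mem}^*_n(F)\le\Phi_n+o(\log^2n).$$

*Proof.* The $p_k$ decay geometrically in $|k|$. Take $\mathcal K=\{k:|k|\le C'\log n\}$ with $C'=C'(\alpha,\epsilon)$ large. Proposition 2.2, with $\eta=0$ and $U=0$, gives the upper bound. The even bins of $\mathcal K$ are separated as Theorem 2.3 requires, and so are the odd bins. One of these families carries at least half of $\Phi_n$. Apply Theorem 2.3 to it with $\ell=1$. ∎

The factor $\frac12$ cannot be raised when $\eta=0$. Let $\log_\rho X$ take each of the values $3j\pm\frac14$ with probability $2^{-j-1}$, for $j\ge1$. Then $\Phi_n\sim\frac12\lg^2n$. Shifting the edges by half a bin joins each pair of atoms and uses $(\frac14+o(1))\lg^2n$ bits.

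## 3 Planting

A symmetric state of $B$ bits holds at most about $B/t$ bits of information on any one of $t$ inputs. Prescribing one input therefore moves the law of the state by about $\sqrt{B/t}$. The next lemma shows that these movements at most add up, even when the same value is prescribed many times.

From now on sketches have the form given by Fact 1.1, and $A_t$ is the multiset of the first $t$ terms of an i.i.d. sequence from $F$. Fix $1\le t<n$. For each seed and each $x>0$, define $\delta(x)\ge0$ by

$$\delta(x)^2=\mathrm{KL}\bigl(\mathscr L(S(A_t+x))\,\big\|\,\mathscr L(S(A_{t+1}))\bigr),$$

where $\mathscr L$ denotes the law given the seed and KL is relative entropy in nats.

**Lemma 3.1.**

1. *If $X\sim F$ is independent of the seed, then $\mathbb E\,\delta(X)^2\le(2\,\mathrm{Mem}(F)+1)/t$.*
2. *For every seed and every multiset $D$ with $t+|D|\le n$,*
$$d_{\mathrm{TV}}\bigl(\mathscr L(S(A_t+D)),\,\mathscr L(S(A_{t+|D|}))\bigr)\le\sum_{x\in D}\delta(x),$$
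*where the sum counts multiplicity.*

*Proof.* The weights $2^{-2|s|-1}$ sum to one over binary strings $s$. Hence a random string has entropy at most one plus twice its mean length. The inputs are independent and the state is symmetric in them, so

$$(t+1)\,\mathbb E\,\delta(X)^2=\sum_{i=1}^{t+1}I(X_i;S_{t+1}\mid\omega)\le H(S_{t+1}\mid\omega)\le2\,\mathrm{Mem}(F)+1.$$

For the second part, use the Hellinger metric $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It satisfies $d_{\mathrm{TV}}\le d_H\le\sqrt{\mathrm{KL}}$ and does not increase under Markov kernels. Consider the kernel that inserts $i$ fresh draws from $F$ and then a fixed multiset $C$. It carries $S(A_t+x)$ to $S(A_{t+i}+x+C)$ in law, and $S(A_{t+1})$ to $S(A_{t+i+1}+C)$. The last two laws are therefore within $\delta(x)$ in $d_H$. Replace the elements of $D$ by fresh draws one at a time and apply the triangle inequality. ∎

## 4 Collisions

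We work in the setting of Theorem 2.3, with an order-independent, $(q,\epsilon,\eta)$-accurate sketch. Fix a large integer $K$ and define

$$\Lambda=\lceil(d+1)\lg n\rceil,\qquad\mu_0=\Lambda,\qquad M_s=\mu_s^{\ell+2},\qquad\mu_{s+1}=M_s^{\ell+1},$$

$$t=\Bigl\lfloor\frac n{\Lambda^2\mu_K}\Bigr\rfloor,\qquad R_k=\Bigl\lfloor\frac{\sqrt{tp_k}}{\Lambda^2}\Bigr\rfloor.$$

Then $\mu_K=n^{o(1)}$, $t=n^{1-o(1)}$ and $\sum_kR_k\le\sqrt n$.

Among the integer vectors $c=(c_0,\dots,c_d)$ with $0\le c_k\le R_k$, let $\sigma$ be the most common value of $\sum_kc_k$. Let $\mathcal C$ be the set of those with sum $\sigma$. Then

$$\lg|\mathcal C|\ge\sum_k\lg(R_k+1)-\lg(\sqrt n+1)\ge\sum_kw_k-O(\log n)-o(d\log n).\tag{3}$$

Draw $z_k$ from $F$ conditioned on $J_k$, independently of everything else. If $p_k=0$, take any point of $J_k$. Let $D(c)$ consist of $c_k$ copies of each $z_k$. Its *cumulative counts* are $N_k(c)=\sum_{j<k}c_j$, for $1\le k\le d$.

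Given $(\omega,z,A_t)$, a **collision vector** is a difference $N(c')-N(c)$ with $c,c'\in\mathcal C$ and

$$S(A_t+D(c))=S(A_t+D(c')).$$

Let $V\subseteq\mathbb R^d$ be the real span of the collision vectors. Write a basis of $V$ as the rows of a matrix. Let $I$ be a set of $\dim V$ columns whose minor has the largest absolute value, with ties broken by a fixed rule. A vector of $V$ is determined by its coordinates in $I$. Thus the state, together with the cumulative counts indexed by $I$, determines $c$.

**Proposition 4.1.** *Uniformly over the windows $W$,*
$$\mathbb E|I\cap W|\le(\ell+1)\eta+\ell^3/K+o(1).$$

*Proof.* See Appendix B. The idea is that (2) lets us repeat a collision until it moves $n^{1-o(1)}$ inputs, which is enough to move the quantile under a suitable law. ∎

*Proof of Theorem 2.3.* Since $\sum_kw_k\le\Lambda$, we may assume $\mathrm{Mem}(F)\le\Lambda$. Draw $c$ uniformly from $\mathcal C$ and put $S'=S(A_t+D(c))$.

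On $\mathcal C$, the count $N_k$ takes at most

$$1+\min\Bigl(\sum_{j<k}R_j,\ \sum_{j\ge k}R_j\Bigr)\le2^{\bar w_k+1}$$

values. Given $(\omega,z,A_t)$, every value of $S'$ therefore has probability at most $2^{-L}$, where

$$L=\lg|\mathcal C|-\sum_{k\in I}(\bar w_k+1)\le\Lambda.$$

There are fewer than $2^{L-x+1}$ strings of length below $L-x$. So the conditional probability that $|S'|<L-x$ is at most $2^{1-x}$. Integrating over $x\ge0$ gives

$$\mathbb E\min(|S'|,\Lambda)\ge\mathbb EL-3.\tag{4}$$

By Lemma 3.1, given $(\omega,z,c)$, the law of $S'$ is within $\sum_{k:R_k>0}R_k\delta(z_k)$ of the law of $S(A_{t+\sigma})$. The same lemma gives $\mathbb E\,\delta(z_k)^2\le3\Lambda/(tp_k)$ when $p_k>0$. The mean distance is thus at most $(d+1)\sqrt{3\Lambda}/\Lambda^2=o(1)$. With (4),

$$\mathrm{Mem}(F)\ge\mathbb E\min(|S(A_{t+\sigma})|,\Lambda)\ge\mathbb EL-o(d\log n).$$

Now apply (3) and Proposition 4.1. The indices in no window contribute $O(\log n)$. We obtain the claimed inequality with a further loss of at most $(\ell^3/K)\,d\lg n$. Since $K$ is arbitrary, the theorem follows. ∎

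## 5 Conclusions

The table evaluates Theorem 2.1 for common laws.

| Law | Bins $m_n$ | Optimal bits, divided by $1-\eta$ |
|---|---|---|
| $\mathrm{Exp}(\lambda)$, $\mathrm{Uniform}(0,1)$ | $\log_\rho n$ | $\frac14m_n\lg n$ |
| $\mathrm{Pareto}(\nu,\beta)$ | $\beta^{-1}\log_\rho n$ | $\frac14m_n\lg n$ |
| Gamma or Weibull, shape $k$ | $k^{-1}\log_\rho n$ | $\frac14m_n\lg n$ |
| Half-Cauchy | $2\log_\rho n$ | $\frac14m_n\lg n$ |
| Lognormal, $\mathrm{Var}(\log X)=v$ | $2\sqrt{2v\log n}/\log\rho$ | $\frac13m_n\lg n$ |

For order-independent sketches on these laws, one quantile costs as much as all of them, to first order. Accuracy on all i.i.d. samples costs as much as accuracy on all data sets. Allowing failure probability $\eta$ saves exactly the fraction $\eta$.

Both hypotheses of the lower bound matter. If accuracy were required only under $F$, then for fixed $\epsilon,\eta>0$ and exponential or Pareto data, the constant answer $F^{-1}(q)$ would do for large $n$.

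Without order independence, $O((\log\log n)^2)$ bits suffice in the same setting. Record the first $k=\lceil(\log\log n)^2\rceil$ inputs in bins of ratio $\sqrt\rho$. By the quantile transform, their order statistics of ranks about $qk\pm k^{2/3}$ enclose $X_{(r)}$ with probability $1-o(1)$, uniformly over all laws. If these two lie in equal or adjacent bins, answer from those bins and ignore the remaining data. Otherwise keep the whole histogram. Under an exponential or Pareto law, the second case has probability $e^{-\Omega(k)}$.

We have not determined the second-order term, the update time needed at the optimal memory, or the exact constant for irregular tails.

## A Proofs for Section 2

*Proof of Theorem 2.1.* Put $s_n=(\log n)^{1/\theta}$, and let $\psi(x)=\max(1-\kappa_\pm|x|^\theta,0)$ for $\pm x>0$. Then

$$\int\psi=\frac\theta{\theta+1}\bigl(\kappa_-^{-1/\theta}+\kappa_+^{-1/\theta}\bigr).$$

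On the logarithmic scale, take half-open intervals of length $h'$ repeated with period $h$, where $h'\le h$ are fixed positive multiples of $\log\rho$. Keep those that meet $[-Cs_n,Cs_n]$, for a large constant $C$. There are $\Theta(m_n)$ of them, and $m_n\to\infty$ with $m_n=n^{o(1)}$.

Fix $\gamma>0$. Since $|\log h'|=o(\log n)$ and $h'=O(1)$, regularity of the tails shows that an interval of probability $p_k$, located at $xs_n$ with $|x|\ge\gamma$, has

$$w_k=\tfrac12\lg^+(np_k)=\bigl(\tfrac12\psi(x)+o(1)\bigr)\lg n,\tag{5}$$

uniformly. The other intervals number $O(\gamma m_n)$ and have $0\le w_k\le\frac12\lg n$. Taking Riemann sums and then letting $\gamma\to0$ gives, uniformly in the offset of the intervals,

$$\sum_kw_k=\Bigl(\frac{\log\rho}h\cdot\frac\theta{2\theta+2}+o(1)\Bigr)m_n\lg n.\tag{6}$$

*Upper bound.* Take $h'=h=(\log\rho)/(1-\eta)$, and let $\mathcal K$ index the retained bins. For some $\kappa>0$ we have $g(y)\le e^{-\kappa|y|^\theta}$ at large $|y|$. If $\kappa C^\theta\ge4$, the last error term in Proposition 2.2 is $o(1)$. The other two are $o(m_n\log n)$, so (6) gives the result.

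*Lower bound.* Fix $\xi>0$, and take $h'=\xi\log\rho$ and $h=(1+\xi)\log\rho$. These intervals are separated as Theorem 2.3 requires. On each side of zero, $\psi$ is uniformly continuous and nonincreasing in $|x|$. Hence, away from zero, the right side of (5) also bounds $\bar w_k$ and its maximum over a window of fixed length $\ell$. The same Riemann sum gives

$$\sum_W\max_{k\in W}\bar w_k\le\frac1\ell\sum_kw_k+o(m_n\log n).$$

By Theorem 2.3 and (6),

$$\liminf_{n\to\infty}\frac{\mathrm{Mem}_n^*(F)}{m_n\lg n}\ge\frac{1-\eta(1+1/\ell)}{1+\xi}\cdot\frac\theta{2\theta+2}.$$

Let $\ell\to\infty$ and $\xi\to0$. ∎

## B Proofs for Section 4

Fix a window $W=\{a+1,\dots,a+\ell\}$, and let $n$ be large. Call $i\in\{1,\dots,\ell\}$ **free at scale $M$** if $V$ contains a vector $e$ with

$$e_{a+i}=1,\qquad\|e\|_\infty\le M/\Lambda,\qquad|e_{a+j}|\le M^{-\ell}/\Lambda\quad(i<j\le\ell).\tag{7}$$

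Lemma B.1 shows that a large $I\cap W$ produces many free indices. Lemmas B.2 and B.3 show that free indices produce errors.

**Lemma B.1.** *For all but at most $\ell^2$ values of $s\in\{0,\dots,K-1\}$, at least $|I\cap W|$ indices are free at scale $M_s$.*

*Proof.* Assume $I\cap W\ne\emptyset$. Let $(e^{(k)})_{k\in I}$ be the basis of $V$ that restricts to the standard basis on $I$. By Cramer's rule its entries are, up to sign, ratios of minors to the maximal minor. Hence $\|e^{(k)}\|_\infty\le1$. Let $V_W$ be the span of the $e^{(k)}$ with $k\in I\cap W$. Each $v\in V_W$ equals $\sum_{k\in I\cap W}v_ke^{(k)}$, so

$$\|v\|_\infty\le\ell\max_{k\in W}|v_k|.\tag{8}$$

For $P\subseteq\{1,\dots,\ell\}$ of size $\dim V_W$, let $\Delta_P$ be the absolute minor of this basis of $V_W$ on the columns $a+P$. Let $\Sigma P$ be the sum of the elements of $P$. Choose $P_s$ to maximize $\Delta_P\,\mu_s^{\Sigma P}$. The maximum is positive.

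Comparing the maximality inequalities at $s$ and $s+1$ shows that $\Sigma P_s\le\Sigma P_{s+1}$. If the two sums are equal, then so are the minors, and $P_s$ is also a maximizer at $s+1$. The sums are integers in $[0,\ell^2]$, so they are equal for all but at most $\ell^2$ values of $s$.

Fix such an $s$ and let $i\in P_s$. Let $e\in V_W$ equal $1$ at $a+i$ and $0$ on the rest of $a+P_s$. Cramer's rule and maximality give

$$|e_{a+j}|\le\mu^{\,i-j}\qquad(1\le j\le\ell)$$

for both $\mu=\mu_s$ and $\mu=\mu_{s+1}$. The first choice and (8) give $\|e\|_\infty\le\ell\mu_s^\ell\le M_s/\Lambda$. For $j>i$, the second gives $|e_{a+j}|\le M_s^{-\ell-1}\le M_s^{-\ell}/\Lambda$. Thus every $i\in P_s$ is free. ∎

Now fix $M=M_s$ with $s<K$, and put $b=M^{-\ell-1}/\Lambda$. Then $b=n^{-o(1)}$ and $t\le nb/\Lambda$.

For $0=\pi_0\le\pi_1\le\dots\le\pi_d\le\pi_{d+1}=1$, define a law $G_\pi$ as follows. With probability $2t/n$, draw from $F$. Otherwise return $z_k$ with probability $\pi_{k+1}-\pi_k$. As a multiset, a sample of size $n$ from $G_\pi$ consists of $A_T$, where $T\sim\mathrm{Binomial}(n,2t/n)$, together with $n'=n-T$ draws from the $z_k$. Let $N\in\mathbb Z^d$ be the cumulative counts of those $n'$ draws.

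Call an axis-parallel box $Q\subset\mathbb R^d$ *admissible* if its sides have length at least $b$ and $\pi_{k+1}-\pi_k\ge b$ for all $(\pi_1,\dots,\pi_d)\in Q$ and $0\le k\le d$. The *test* $Q$ draws $\pi$ uniformly from $Q$ and runs the sketch on $n$ i.i.d. inputs from $G_\pi$. The law $G_\pi$ is independent of the seed, so (1) holds in every test with probability at least $1-\eta$.

Let $\mathcal G$ be the information in $\omega$, $z$, $T$ and the sequence of draws from $F$. It determines $V$. By Chebyshev's inequality, $t\le T\le3t$ with probability $1-o(1)$.

**Lemma B.2.** *Condition on $\mathcal G$, and suppose $t\le T\le3t$. The following hold in total variation, with uniform error terms.*

1. *In an admissible test $Q$, the law of $N$ is within $o(1)$ of the uniform law on $n'Q\cap\mathbb Z^d$.*
2. *Let $Q$ and $Q'=Q+x$ be admissible. Suppose some $v\in V$ has $|v_k-x_k|$ at most $3/\Lambda$ times the $k$th side of $Q$, for every $k$. Then the laws of the final state in the two tests are within $o(1)$.*

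*Proof.* For the first part, the integral of any multinomial probability over the whole simplex of vectors $\pi$ is $n'!/(n'+d)!$. Therefore

$$\Pr(N=u\mid\mathcal G)\le\frac{n'!}{(n'+d)!\,\mathrm{vol}(Q)}\le\frac1{\mathrm{vol}(n'Q)}\qquad(u\in\mathbb Z^d).$$

The sides of $n'Q$ have length $n^{1-o(1)}$ and $d=n^{o(1)}$, so the box contains $(1+o(1))\mathrm{vol}(n'Q)$ integer points. With probability $1-o(1)$, the point $n'\pi$ is farther than $n^{2/3}$ from its boundary. By Chebyshev's inequality, $\|N-n'\pi\|_\infty\le n^{2/3}$ with probability $1-o(1)$ as well. Thus $N\in n'Q$ with probability $1-o(1)$, and the first part follows.

For the second part, choose a basis $v^{(1)},v^{(2)},\dots$ of $V$ made of collision vectors. It has at most $d$ members, each of sup norm at most $\sqrt n$. Write $n'v=\sum_j\alpha_jv^{(j)}$, and put $\tilde v=\sum_j\lfloor\alpha_j\rfloor v^{(j)}$. Follow $\sum_j\lfloor\tau\alpha_j\rfloor v^{(j)}$ as $\tau$ goes from $0$ to $1$, making simultaneous jumps one at a time. This gives a walk from $0$ to $\tilde v$ whose steps are collision vectors. It stays within $d\sqrt n$ of the segment $[0,n'v]$ in sup norm, and hence within $2d\sqrt n$ of $[0,\tilde v]$.

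Let $u\in n'Q$ be an integer point with $u+\tilde v\in n'Q'$. At both endpoints, every $z_k$ has multiplicity at least $n'b$. Along the walk started at $u$, every multiplicity is therefore at least $n'b-4d\sqrt n\ge\sqrt n$. Each data set on the walk consequently contains $A_t+D(c)$ for every $c\in\mathcal C$. Each step replaces some $D(c)$ by a colliding $D(c')$, which leaves the state unchanged by (2). So $N=u$ and $N=u+\tilde v$ give the same final state.

Finally, $n'Q+\tilde v$ and $n'Q'$ are translates of each other. In each coordinate, their offset is at most a fraction $3/\Lambda+d\sqrt n/(n'b)$ of the side. Since $d/\Lambda\to0$ and $d^2\sqrt n/(n'b)\to0$, they share all but an $o(1)$ fraction of their integer points. The first part completes the proof. ∎

**Lemma B.3.** *The expected number of indices free at scale $M$ is at most $(\ell+1)\eta+o(1)$.*

*Proof.* For $0\le j\le\ell$, let $Q_j$ be the box defined by

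$$\pi_k-q\in\begin{cases}\Lambda^{-1}\,[\,2(k-a)-3,\ 2(k-a)-2\,],&k\notin W,\\[2pt] \Lambda^{-1}M^{-i}\,[-2,-1],&k=a+i,\ 1\le i\le j,\\[2pt] b\,[\,2i,\ 2i+1\,],&k=a+i,\ j<i\le\ell.\end{cases}$$

For large $n$, these intervals increase with $k$ and have lengths and gaps at least $b$. They lie within $(2d+3)/\Lambda=o(1)$ of zero. Hence $Q_j$ is admissible.

On $Q_j$ we have $\pi_{a+j}\le q-b$ and $\pi_{a+j+1}\ge q+b$. Suppose that $T\le3t$ and $N\in n'Q_j$, which has probability $1-o(1)$. Then at most $n(q-b)+3t$ inputs are below $z_{a+j}$, and at least $n(q+b)-3t$ are at or below it. Since $t=o(nb)$ and $|r-qn|\le1$, we get $X_{(r)}=z_{a+j}$.

Let $\mathsf P_j$ be the law of the estimate in test $Q_j$, given $\mathcal G$. Put $Z_j=[(1-\epsilon)z_{a+j},(1+\epsilon)z_{a+j}]$. Accuracy gives

$$\mathbb E\,\mathsf P_j(Z_j)\ge1-\eta-o(1).\tag{9}$$

The intervals $Z_j$ are disjoint, because $z_k>\rho z_{k-1}$.

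Suppose that $t\le T\le3t$ and that $i$ is free, with $e$ as in (7). The boxes $Q_{i-1}$ and $Q_i$ differ only in coordinate $a+i$. Up to boundaries, $Q_i$ is a disjoint union of $M^{\ell+1-i}$ translates of $Q_{i-1}$ along that coordinate, by amounts $y$ with $|y|\le3M^{-i}/\Lambda$. For each translate take $v=ye$. It matches the translation in coordinate $a+i$. In the other coordinates, (7) gives the following bounds.

- Outside $W$, and at the indices of $W$ before $a+i$, the side is at least $M^{1-i}/\Lambda$, while $|v_k|\le3M^{1-i}/\Lambda^2$.
- At the indices of $W$ after $a+i$, the side is $b$, while $|v_k|\le3M^{-\ell-1}/\Lambda^2=3b/\Lambda$.

So Lemma B.2 applies to every translate. Averaging over them gives $d_{\mathrm{TV}}(\mathsf P_{i-1},\mathsf P_i)=o(1)$.

Let $f$ be the number of free indices. Joining $i-1$ to $i$ for each free $i$ divides $\{0,\dots,\ell\}$ into $\ell+1-f$ runs. Within a run the laws $\mathsf P_j$ agree up to $o(1)$ and the $Z_j$ are disjoint, so the numbers $\mathsf P_j(Z_j)$ sum to at most $1+o(1)$. Hence, whenever $t\le T\le3t$,

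$$\sum_{j=0}^\ell\mathsf P_j(Z_j)\le\ell+1-f+o(1).$$

Taking expectations and using (9) gives $\mathbb Ef\le(\ell+1)\eta+o(1)$. ∎

*Proof of Proposition 4.1.* By Lemma B.1, the number of free indices, averaged over the scales $M_0,\dots,M_{K-1}$, is at least $|I\cap W|-\ell^3/K$. By Lemma B.3, the expectation of that average is at most $(\ell+1)\eta+o(1)$. No error term depends on $W$. ∎
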